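# An Algorithm of Polylogarithmic Complexity for Constrained Optimization with Subanalytic Lipschitz Functions in Fixed Dimension

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We give a deterministic feasible descent algorithm for problems with a locally Lipschitz objective and inequality constraint. Like Mifflin's method, it has stationary accumulation points when the problem functions are weakly upper semismooth and the objective is bounded below on the feasible set.

Suppose that the functions are subanalytic, the initial feasible level set is bounded, the dimension is fixed and evaluations are exact. Then the algorithm certifies stationarity to accuracy $\delta$ after a number of evaluations that is polynomial in $\log(1/\delta)$. No convexity, genericity, growth condition or constraint qualification is needed. Moreover, with constants depending on the problem, polynomially many evaluations in $\log(1/\delta)$ give a feasible point whose value is at most $\delta$ above the global infimum over the strictly feasible points. For functions definable in an arbitrary o-minimal structure, and any $\gamma>0$, a variant certifies stationarity with $O(\delta^{-\gamma})$ evaluations.

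## 1. INTRODUCTION

We consider the problem

$$\text{minimize } f(x)\quad\text{subject to } h(x)\le 0,$$

where $f,h:R^n\to R$ are locally Lipschitz and a feasible point $x_0$ is given. One *call* to a subroutine returns the value and an arbitrary generalized gradient of $f$ or of $h$ at one point.

Mifflin [24] gave a feasible point method for this problem that never evaluates $f$ at an infeasible point. His main result, Theorem 5.2 of [24], says that its approximately stationary iterates accumulate only at stationary points, provided $f$ and $h$ are weakly upper semismooth and two boundedness conditions hold. It gives no rate. A recent asymptotic result of the same kind is in [21].

Later work counts the calls needed to find a vector of norm at most $\delta$ in the convex hull of the generalized gradients within distance $\delta$, a set introduced by Goldstein [13]. Up to logarithms, the randomized method of Zhang et al. [29] needs $O(\delta^{-4})$ calls. In fixed dimension Davis et al. [9] reduce this to $O(\delta^{-3})$, and to $O(\delta^{-2})$ for weakly convex functions. Kong and Lewis [17] obtain $O(\delta^{-5})$ deterministically when a nonconvexity modulus is finite. Grimmer and Jia [14] extend the bounds $O(\delta^{-4})$ and $O(\delta^{-5})$ to constrained problems.

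Without further structure, a power of $1/\delta$ cannot be avoided, even for smooth functions of two variables (Hollender and Zampetakis [16]). Lower bounds in high dimension are given in [11,18,19]. The polylogarithmic bounds that we know for nonsmooth nonconvex functions rest on nondegeneracy. Davis and Jiang [10] work near a minimizer with quadratic growth and a smooth substructure. In global optimization, Munos [26] needs the near-optimality dimension to be zero.

We keep the conclusion of Mifflin's theorem and prove polylogarithmic bounds for all subanalytic problems whose initial feasible level set is bounded. Subanalytic functions include the semialgebraic functions and all finite compositions of analytic functions with maxima and minima. Minimizers may be degenerate, nonisolated, or at the tips of cusps. The results are as follows.

* Stationarity to accuracy $\delta$ is certified after at most
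$$c\,(B+1)\big(\chi+\log(LR/\delta)\big)^{(2n+1)(2n+3)}$$
calls, where $c$ depends only on $n$ (Theorem 5.4). Here $L$ is a Lipschitz constant, $B$ counts oscillations along lines, and the graphs of $f$ and $h$ are covered by $\chi$ analytic patches of size $R$. For fixed $n$, the work between calls is also polylogarithmic in a real-number model.
* After $N$ calls, the objective value exceeds $\inf\{f(y):h(y)<0\}$ by at most $C\exp(-cN^{1/q})$, where $q=(n+1)(2n+3)$ (Theorem 5.6). Here $C$ and $c$ depend on the problem, as they must.
* If the functions are only definable in an o-minimal structure, then for each $\gamma>0$ a variant certifies stationarity in $O(\delta^{-\gamma})$ calls (Theorem 5.7).

These are results for fixed dimension and exact evaluations. They do not improve the dimension-free bounds when $n$ is large compared with the accuracy required, and we make no claim of practical efficiency.

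The algorithm maintains a polynomial that is small near the known points of the graphs of $f$ and $h$, and uses it to propose trial points. If a local search improves on all the trial points, then a bisection along a curve finds a part of a graph that the polynomial has missed. A determinant estimate shows that this can happen only a few times.

Several ingredients are borrowed. The line search is adapted from [24], its count resembles the one in [17], and the use of cutting planes to find directions comes from [9]. Christoffel–Darboux polynomials were used to approximate graphs by Marx et al. [22]. Our auxiliary polynomial follows the tradition of Siegel's lemma and of Bombieri and Pila [6]. The determinant estimate is familiar from linear bandits [1], and learning from counterexamples is studied by Angluin [2] and Littlestone [20].

Section 2 contains definitions and quoted results, and section 3 states the algorithm. The local searches are analyzed in section 4 and the main results are proved in section 5. We write $|\cdot|$ for the Euclidean norm and $Nr(G)$ for the point of least norm in $\mathrm{conv}(G)$. Logarithms are to base 2.

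## 2. DEFINITIONS AND PRELIMINARY RESULTS

### 2a. Semismoothness and Stationarity

The generalized gradient $\partial F$ of a locally Lipschitz function has compact convex values and is locally bounded and upper semicontinuous [7]. Following [24], $F$ is *weakly upper semismooth* at $x$ if

$$\liminf_{j\to\infty}\langle g_j,u\rangle\ \ge\ \limsup_{t\downarrow0}\,[F(x+tu)-F(x)]/t$$

whenever $u\in R^n$, $t_j\downarrow0$ and $g_j\in\partial F(x+t_ju)$.

For feasible $x$, Merrill's map [23] is given by $M(x)=\partial f(x)$ if $h(x)<0$, and by $M(x)=\mathrm{conv}(\partial f(x)\cup\partial h(x))$ if $h(x)=0$. A feasible $x$ is *stationary* if $0\in M(x)$.

**Definition 1.** For feasible $x$, let $M_\delta(x)$ be the convex hull of

(a) the sets $\partial f(y)$ for feasible $y$ with $|y-x|\le\delta$, and

(b) the sets $\partial h(y)$ for $|y-x|\le\delta$, these being included only if $h\ge-\delta^2$ somewhere on that ball.

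We call $x$ *$\delta$-stationary* if $M_\delta(x)$ contains a vector of norm at most $\delta$.

If $L\ge1\ge\delta$ and $L$ is a Lipschitz constant, such a point is a $(\delta,\delta,3L\delta)$ Goldstein Fritz John point in the sense of [14].

**Proposition 1.** *If $x_j$ is $\delta_j$-stationary, $\delta_j\to0$ and $x_j\to\bar x$, then $\bar x$ is stationary.*

*Proof:* The limit is feasible. If $h(\bar x)<0$, the sets in (b) are absent for large $j$. In either case upper semicontinuity shows that, for each $\epsilon>0$, the set $M_{\delta_j}(x_j)$ eventually lies in the $\epsilon$-neighborhood of the compact convex set $M(\bar x)$. Hence $0\in M(\bar x)$. □

### 2b. Tame and Subanalytic Problems

We call a problem *tame* if the restrictions of $f$ and $h$ to all cubes are definable in one o-minimal expansion of the real field [12]. We call it *subanalytic* if $f$ and $h$ have subanalytic graphs [4]. Subanalytic problems are tame, and the functions in a tame problem are semismooth [5], hence weakly upper semismooth.

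Put

$$S_0=\{z:f(z)\le f(x_0),\ h(z)\le0\},\qquad \Gamma=\{(z,F(z)):z\in S_0,\ F\in\{f,h\}\}.$$

**Definition 2.** Given $F,x,u$ and a number $\alpha$, the *slope* of an interval $[s,t]$ is $[F(x+tu)-F(x+su)]/(t-s)$. The interval is *misleading* if its slope exceeds $\alpha$ while $\langle g,u\rangle<\alpha$ for some $g\in\partial F(x+tu)$.

**Definition 3.** A *patch of size $R$* is a set $\varphi([-1,1]^n)\subset R^{n+1}$, where the coordinates of $\varphi$ are holomorphic and bounded by $R$ on the polydisc of radius 2, and real at real points.

Our bounds use the following conditions, in which $L,R,\chi\ge1$.

**(H1)** The functions $f$ and $h$ have Lipschitz constant $L$ on every unit ball centered in $S_0$.

**(H2)** For each $F\in\{f,h\}$, $x\in S_0$, $|u|\le1$ and $\alpha$, any family of nonoverlapping misleading subintervals of $[0,1]$ has at most $B$ members.

**(H3)** The set $\Gamma$ lies in $[-R,R]^{n+1}$. It is either covered by $\chi$ patches of size $R$, or contained in the zero set of a nonzero polynomial of degree at most $\chi$.

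We need Hironaka's uniformization theorem [4, Theorem 0.1]: a compact subanalytic set is the image, under an analytic map, of a compact real analytic manifold of the same dimension.

**Proposition 2.** *Suppose $S_0$ is bounded. A tame problem satisfies (H1) and (H2) for some $L,B$. A subanalytic problem also satisfies (H3) for some $R,\chi$.*

*Proof:* Condition (H1) is clear. The sets

$$T=\{t\in[0,1]:\langle g,u\rangle\ge\alpha\text{ for all }g\in\partial F(x+tu)\}$$

form a definable family, so their numbers of components have a common bound $B$ [12]. By the chain rule of [8, Theorem 5.8], for almost every $t$ the derivative of $F(x+tu)$ equals $\langle g,u\rangle$ for all $g\in\partial F(x+tu)$. Thus the interior of a misleading interval meets $T$, while its right endpoint is outside $T$. The interiors of nonoverlapping misleading intervals therefore meet different components. This proves (H2).

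In the subanalytic case, $\Gamma$ is compact and subanalytic of dimension at most $n$. Uniformize it, and cover the manifold by finitely many sufficiently small coordinate cubes. After dummy variables are added if necessary, their images are patches. □

### 2c. Semialgebraic Computations

An *operation* means an arithmetic operation on real numbers, a comparison, or the extraction of a real root of a univariate polynomial. We use the following standard facts.

**Proposition 3.** *Let $W\subset[-\rho,\rho]^d$ be defined by $s$ nonstrict polynomial inequalities of degree at most $\Delta\ge2$. The following hold, with implied constants depending only on $d$ and $s$.*

*(a) $W$ has $O(\Delta^d)$ connected components [25].*

*(b) In $\Delta^{O(1)}$ operations one can describe the components and find a minimizer of a given coordinate on each [3, Chapters 14 and 16].*

*(c) In $\Delta^{O(1)}$ operations one can join two points of a component by a path in $W$ consisting of $\Delta^{O(1)}$ algebraic arcs of degree $\Delta^{O(1)}$ [3, Chapters 15 and 16].*

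We subdivide the arcs in (c) so that every coordinate is monotone on each of them, and parametrize the path by $\ell_1$-length. Its total length is then at most $\rho\Delta^{O(1)}$. The point with a given parameter can be found in $\Delta^{O(1)}$ operations.

## 3. THE ALGORITHM

The algorithm runs in stages $k=k_1,k_1+1,\ldots$, where $k_1\ge1$ is arbitrary. The current point $x$ is initially $x_0$. Stage $k$ uses

$$\delta=2^{-k},\quad \mu=\delta/4,\quad D=k^{2n+1},\quad m=k^2D,\quad \lambda=2^{-5nm},\quad \tau=2^{-21nkD}.$$

A point $y\in R^n$, whether near $x$ or not, is a *descent point* if

$$h(y)\le-\delta^2/4\quad\text{and}\quad f(y)\le f(x)-\delta^2/4. \tag{3.1}$$

We first describe three local procedures.

**Bisection $(F,t)$.** A direction $u$ is given, and on entry $F(x+tu)-F(x)>-\mu t$. Set $t_L=0$ and $t_N=t$.

*Loop:* Obtain $g\in\partial F(x+tu)$. If $\langle g,u\rangle\ge-2\mu$, return $g$. Otherwise $t$ is *rejected*. In that case set $t_L=t$ if $F(x+tu)-F(x)\le-\mu t$, and set $t_N=t$ if not. Put $t=(t_L+t_N)/2$ and go to Loop.

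**Line Search $(u)$.** Here $|u|\le1$. Put $y=x+\delta u$.

a. If $h(y)>-\mu\delta$, return the result of Bisection $(h,\delta)$.

b. Otherwise, if $y$ is a descent point, return $y$.

c. Otherwise return the result of Bisection $(f,\delta)$, checking the feasibility of each trial point before evaluating $f$. If a trial point $x+tu$ is infeasible, return the result of Bisection $(h,t)$ instead.

Since $h(x)\le0$, the entry condition holds in every case.

**Direction Search.** Let $G$ be empty and let the ellipsoid $\Xi$ be the unit ball. Repeat the following, with $u$ the center of $\Xi$.

a. If $|u|>1$, put $g=u$ and go to c.

b. Run Line Search $(u)$. If it returns a descent point, return that point. Otherwise add the returned vector $g$ to $G$, and report *certified* if $|Nr(G)|\le\delta$.

c. Replace $\Xi$ by the ellipsoid of least volume containing $\{u'\in\Xi:\langle g,u'-u\rangle\le0\}$.

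We next describe the model. Let $\mathcal P$ be the space of real polynomials on $R^{n+1}$ of degree less than $D$ in each variable. Its dimension is $D^{n+1}$. Let $\|P\|$ be the Euclidean norm of the coefficients of $P$, and let $v(\xi)$ be the vector of monomials at $\xi$. For a finite list $A$ of points in $R^{n+1}$, put

$$V=I+\lambda^{-1}\sum_{\zeta\in A}v(\zeta)v(\zeta)^T,\qquad K(\xi)=v(\xi)^TV^{-1}v(\xi).$$

The function $K$ is a polynomial of degree at most $2(n+1)D$. By the Cauchy–Schwarz inequality,

$$K(\xi)=\max_{P\in\mathcal P,\ \|P\|=1}\ \frac{P(\xi)^2}{1+\lambda^{-1}\sum_{\zeta\in A}P(\zeta)^2}. \tag{3.2}$$

Write points of $R^{n+2}$ as $w=(z,a,b)$ with $z\in R^n$, and define

$$W=\{w\in[-2^k,2^k]^{n+2}:\ a\le f(x_0),\ b\le0,\ K(z,a)\ge\tau,\ K(z,b)\ge\tau\},$$

$$E=\{w:\ h(z)\le b,\ f(z)\le a\}.$$

The set $W$ is known explicitly. Membership of a point of $W$ in $E$ is decided by at most two calls, with $h$ evaluated first. If $w\in E\cap W$, then $z\in S_0$.

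Stage $k$ is as follows.

**Step 0 (Initialization).** Let $A$ consist of the points $(z,f(z))$ and $(z,h(z))$ for all $z\in(m^{-1}\mathbb Z)^n\cap[-k,k]^n$ that lie in $S_0$.

**Step 1 (Model Step).** On each component of $W$ choose a point $(z,a,b)$ minimizing $a$. Replace $x$ by a feasible point of least objective value among $x$ and these points $z$.

**Step 2 (Local Step).** Run the Direction Search. If it reports certified, set $x^k=x$ and end the stage. Otherwise let $y$ be the descent point found.

**Step 3 (Correction).** Let $Q$ be the cube of half-side $\delta^3$ centered at

$$\big(y,\ f(x)-\delta^2/8,\ -\delta^2/8\big). \tag{3.3}$$

a. Choose $w\in Q\cap W$, and let $w'$ be the point chosen at Step 1 in the component of $w$. If $Q\cap W$ is empty, or $w\notin E$, or $w'\in E$, go to d.

b. Join $w$ to $w'$ by a path in $W$ as in Proposition 3. Bisect its parameter interval to find points $w_i=(z_i,a_i,b_i)$ on the path with $w_1\in E$, $w_2\notin E$ and $|w_1-w_2|\le\lambda^2$.

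c. Add $(z_1,b_1)$ to $A$ if $h(z_2)>b_2$, and add $(z_1,a_1)$ otherwise. Update $V$, $K$ and $W$.

d. Replace $x$ by $y$ and go to Step 1.

*Remarks:* All iterates lie in $S_0$, their objective values do not increase, and $f$ is evaluated only at feasible points. The algorithm uses none of the constants $L,B,R,\chi$ and no description of the problem functions.

## 4. LINE SEARCH CONVERGENCE AND ASSOCIATED RESULTS

From now on $f$ and $h$ are assumed weakly upper semismooth at all points within distance $2^{-k_1}$ of $S_0$.

**Theorem 4.1.** *The Line Search terminates. It returns either a descent point or a vector $g\in M_\delta(x)$ with $\langle g,u\rangle\ge-\delta/2$. Under (H1) and (H2) it makes $O((B+1)\log(L/\delta))$ calls.*

*Proof:* Suppose a Bisection does not terminate. Then $t_L$ and $t_N$ converge to a common limit $\hat t$, and continuity gives $F(x+\hat tu)-F(x)\le-\mu\hat t$. Every $t_N$ satisfies the opposite strict inequality. Hence $t_N>\hat t$, and $[\hat t,t_N]$ has slope greater than $-\mu$. Weak upper semismoothness at $x+\hat tu$ gives $\liminf\langle g,u\rangle\ge-\mu$ for the generalized gradients obtained at the points $t_N$. This is impossible, because all these points were rejected.

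A generalized gradient of $h$ is returned only after a point with $h>-\mu\delta$ has been found within distance $\delta$ of $x$. So the returned vector lies in $M_\delta(x)$.

For the count, take $\alpha=-2\mu$, and let $e$ be the slope of $[t_L,t_N]$ minus $\alpha$. We always have $\mu<e\le L+1$. Each rejected midpoint discards half of the interval, and the right endpoint of the discarded half is a rejected point. If that half has slope greater than $\alpha$, it is misleading, which happens at most $B$ times. Otherwise $e$ at least doubles, which happens at most $\log((L+1)/\mu)$ times in succession. A Line Search runs at most two Bisections. □

**Lemma 4.2.** *The Direction Search terminates. If it reports certified, then $x$ is $\delta$-stationary. Under (H1) and (H2) it makes $O(n^2(B+1)\log^2(L/\delta))$ calls.*

*Proof:* The second assertion holds because $G\subset M_\delta(x)$. Let $L'\ge1$ bound the norms of the vectors in $M_\delta(x)$. By Theorem 4.1, every ellipsoid constructed so far contains

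$$U=\{u':|u'|\le1,\ \langle g,u'\rangle\le-\delta/2\text{ for all }g\in G\}.$$

If $|Nr(G)|>\delta$, the unit vector $d=-Nr(G)/|Nr(G)|$ satisfies $\langle g,d\rangle<-\delta$ for all $g\in G$. Then $U$ contains the ball of radius $\delta/(4L')$ about $3d/4$. Each central cut multiplies the volume of $\Xi$ by at most $\exp(-1/(2n+2))$ [15]. There are therefore $O(n^2\log(L'/\delta))$ cuts. Under (H1) we may take $L'=L$. □

## 5. CONVERGENCE OF THE ALGORITHM

We first recover the conclusion of Mifflin's Theorem 5.2. His uniform bound on the generalized gradients is not needed.

**Theorem 5.1.** *If $f$ is bounded below on $S_0$, then every stage ends, $x^k$ is $2^{-k}$-stationary, and every accumulation point of $\{x^k\}$ is stationary.*

*Proof:* Each step is finite, and each execution of Step 3 lowers $f(x)$ by at least $\delta^2/4$. Apply Lemma 4.2 and Proposition 1. □

For the next three results we assume (H1)–(H3) and

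$$k\ge c_0\big(\chi+\log(LR)\big), \tag{5.1}$$

where $c_0$ depends only on $n$. We take $c_0$ so large that (5.1) implies

$$k>(6n)^n\chi,\qquad 2(n+1)D(R+2)\le2^k,\qquad 8(L\sqrt n+1)<2^k,\qquad \tau\ge\lambda^{1/2}. \tag{5.2}$$

At real or complex points $\xi$ with coordinates bounded by $2^k$, the vector $v(\xi)$ and its derivative have norm $2^{O(nkD)}$. Since $m=k^2D$, we may also require that, at such points and for $\|P\|=1$,

$$|v(\xi)|^2\le2^m,\qquad n2^n|P(\xi)|\le2^m,\qquad |\nabla P(\xi)|\le2^m. \tag{5.3}$$

Finally we require

$$2(2km+1)^n+4D^{n+1}+1\le2^m. \tag{5.4}$$

**Lemma 5.2.** *There is $P\in\mathcal P$ with $\|P\|=1$ and $|P|\le\lambda$ on $\Gamma$. This polynomial satisfies $|P|\le2\lambda$ at every point that enters $A$.*

*Proof:* In the algebraic case of (H3), normalize the given polynomial, whose degree is at most $\chi<D$.

Otherwise let $\varphi_1,\ldots,\varphi_\chi$ define the patches, and put $\ell=6nm$. For each $i$, require that the Taylor coefficients of $P\circ\varphi_i$ at the origin vanish for all multi-indices $\nu$ with $\max_j\nu_j<\ell$. The number of these real homogeneous linear conditions is

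$$\chi\ell^n=\chi(6n)^nk^{2n}D^n<D^{n+1}.$$

So there is a solution with $\|P\|=1$. Let $H$ be the supremum of $|P\circ\varphi_i|$ on the polydisc of radius 2. Cauchy's estimates and (5.3) give, on $[-1,1]^n$,

$$|P\circ\varphi_i|\le H\sum_{\max_j\nu_j\ge\ell}2^{-(\nu_1+\cdots+\nu_n)}\le n2^nH\,2^{-\ell}\le2^{m-6nm}\le\lambda .$$

The points entered at Step 0 belong to $\Gamma$. Consider Step 3c, where $z_1\in S_0$. If $h(z_2)>b_2$, then

$$0\le b_1-h(z_1)\le(b_1-b_2)+(h(z_2)-h(z_1))\le(L+1)\lambda^2 .$$

Otherwise $f(z_2)>a_2$, and the same bound holds for $a_1-f(z_1)$. The new point is thus within $(L+1)\lambda^2$ of $\Gamma$. By (5.3), the value of $|P|$ there is at most $\lambda+2^m(L+1)\lambda^2\le2\lambda$. □

The next lemma shows that every descent point exposes a defect of the model.

**Lemma 5.3.** *Suppose Step 1 has just been executed and $|A|\le2^m$. Let $y$ be any descent point and let $Q$ be the cube with center (3.3) and half-side $\delta^3$. Then:*

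*(a) every $(z,a,b)\in Q$ satisfies $f(z)<a<f(x)$ and $h(z)<b<0$;*

*(b) $Q\cap W$ is nonempty;*

*(c) for each $w\in Q\cap W$, the point $w'$ chosen at Step 1 in its component is not in $E$.*

*Proof:* Part (a) follows from (3.1), (H1) and the inequality $(L\sqrt n+1)\delta^3<\delta^2/8$.

For (b), note that $x,y\in S_0$, so $Q\subset[-R-1,R+1]^{n+2}$. On each of the $n+2$ intervals defining $Q$ choose $J=2(n+1)D$ nodes with spacing $\delta^3/J$. Suppose a univariate polynomial of degree less than $D$ is smaller than $\beta$ in absolute value at $D$ of the nodes on one interval. By Lagrange's formula and (5.2), all its coefficients are smaller in absolute value than

$$D\beta\big((R+2)J/\delta^3\big)^{D-1}\le2^{4kD}\beta .$$

Now substitute a uniformly random node for one variable of a polynomial that has degree less than $D$ in that variable. The estimate shows that, except with probability less than $D/J$, the largest absolute value of a coefficient falls by a factor of at most $2^{4kD}$.

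The polynomial $P$ of Lemma 5.2 has a coefficient of absolute value at least $D^{-(n+1)/2}$. Choose the coordinates of $(z,a,b)$ independently and uniformly among the nodes, and substitute them one at a time. Each of the inequalities

$$|P(z,a)|\ge2^{-10nkD},\qquad |P(z,b)|\ge2^{-10nkD}$$

fails with probability less than $(n+1)D/J=1/2$. Hence both hold at some point of $Q$.

For this $P$, the denominator in (3.2) is at most $1+4\lambda2^m\le2$. So $K(z,a)$ and $K(z,b)$ are at least $2^{-20nkD-1}\ge\tau$. Together with (a), this places the point in $W$.

For (c), write $w'=(z',a',b')$. By (a) and the choice of $w'$, we have $a'<f(x)$. If $w'\in E$, then $z'$ is feasible and $f(z')\le a'<f(x)$, contrary to the choice of $x$ at Step 1. □

**Theorem 5.4.** *Assume (H1)–(H3) and (5.1). Then stage $k$, started from any point of $S_0$, finds at most $4D^{n+1}$ descent points at Step 2. It ends with a $2^{-k}$-stationary point after at most*

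$$c\,(B+1)\,k^{(2n+1)(2n+3)}$$

*calls and $(B+1)k^c$ operations, where $c$ depends only on $n$.*

*In particular, for every subanalytic problem with $S_0$ bounded, the algorithm certifies a $\delta$-stationary point with a number of calls and operations polynomial in $\log(1/\delta)$.*

*Proof:* As long as $|A|\le2^m$, Lemma 5.3 shows that every execution of Step 3 reaches Step 3c. The point $\xi$ added there satisfies $K(\xi)\ge\tau$, because $w_1\in W$. The update therefore multiplies $\det V$ by

$$1+\lambda^{-1}K(\xi)>\lambda^{-1/2}.$$

On the other hand, while $|A|\le2^m$, the eigenvalues of $V$ lie between $1$ and $1+\lambda^{-1}2^{2m}\le\lambda^{-2}$. Hence

$$1\le\det V\le\lambda^{-2D^{n+1}}.$$

By (5.4), the condition $|A|\le2^m$ would still hold after $4D^{n+1}+1$ updates, and the last two displays would then contradict each other. So Step 3 is executed at most $4D^{n+1}$ times.

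In the following counts the constants depend only on $n$.

* Step 0 makes $O((km)^n)=O(D^{n+2})$ calls.
* Step 1 makes $O(D^{n+2})$ calls, by Proposition 3(a).
* Step 2 makes $O((B+1)k^2)$ calls, by Lemma 4.2.
* Step 3 makes $O(m)$ calls, since it bisects a path of length at most $2^kD^{O(1)}$ down to length $\lambda^2$.

The total is $O((B+1)D^{2n+3})$, as claimed.

The polynomial $K$ is obtained by linear algebra in dimension $D^{n+1}$. Proposition 3 covers Steps 1 and 3. The set $G$ has $O(k)$ elements, so $Nr(G)$ can be found by examining its subsets of at most $n+1$ elements. This gives the bound on operations.

For the last assertion, use Proposition 2 and sum over the stages. The finitely many stages that violate (5.1) have finite cost by Theorem 5.1. □

*Remark:* Given a target accuracy $\delta$, take $k_1$ to be the least integer that satisfies (5.1) and $2^{-k_1}\le\delta$. A single stage then gives the explicit bound stated in the introduction.

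We turn to global optimality. Put

$$\Omega=\{z:h(z)<0,\ f(z)<f(x_0)\},$$

and let $\Gamma^*$ be the union of the graphs of $f$ and $h$ over $\overline\Omega$. The grid of Step 0 has only polynomially many points in $k$. Nevertheless it eventually locates all of $\Gamma^*$, including its singular parts.

**Lemma 5.5.** *For a subanalytic problem with $S_0$ bounded, and all sufficiently large $k$, we have $K<\tau$ on $\Gamma^*$ after Step 0.*

*Proof:* We may assume that $\Omega$ is nonempty. Below, $C\geq 2$ and $c>0$ denote constants that depend on the problem but not on $k$ or $P$, and that may change from line to line. We claim that for large $k$ and $P\in\mathcal P$ with $\|P\|=1$,

$$|P|\le4^{-nm}\text{ on }A\quad\Longrightarrow\quad |P|\le C^D2^{-cm}\text{ on }\Gamma^*. \tag{5.5}$$

Fix $F\in\{f,h\}$. Let $\varphi$ uniformize the graph of $F$ over $\overline\Omega$, and let $\pi$ be the projection onto $R^n$. Keep only those components of the manifold on which $\pi\circ\varphi$ has rank $n$ somewhere. The others project to a null set. So the images of the kept components form a compact set containing the graph over a dense subset of $\overline\Omega$. By continuity of $F$ they cover the whole graph. It suffices to bound $P\circ\varphi$ on one kept component $X$.

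On some open subset of $X$, the map $\pi\circ\varphi$ is an analytic diffeomorphism onto an open subset of $R^n$. This image lies in $\overline\Omega$, so it meets $\Omega$, and after shrinking we may suppose that it lies in $\Omega$. Let $z_0$ be a point of the image. Then $F$ extends to a bounded holomorphic function on a polydisc of some radius $r\le1$ about $z_0$. We take $r$ so small that the real points of the polydisc lie in the image. On this polydisc, $p(z)=P(z,F(z))$ is bounded by $C^D$.

Let $Q_1$ be the real cube of half-side $r_1=4^{-n}r$ about $z_0$, and let $Q_2$ be the concentric cube of half-side $r_1/2$. Put $\ell=\lfloor2r_1m\rfloor\le m$. For large $k$, the grid of Step 0 contains a product of $\ell$ consecutive nodes on each axis that lies in $Q_1$ and whose convex hull contains $Q_2$. At these nodes $|p|\le4^{-nm}$.

Let $T$ be the Taylor polynomial of $p$ at $z_0$ of degree less than $\ell$ in each variable. Cauchy's estimates give $|p-T|\le C^D4^{-n\ell}$ on $Q_1$. On the convex hull of $\ell$ equally spaced nodes, the Lagrange basis polynomials are bounded by the numbers $\binom{\ell-1}{j}$, whose sum is less than $2^\ell$. Interpolating $T$ on the product grid therefore gives, on $Q_2$,

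$$|p|\le2^{n\ell}\big(4^{-nm}+C^D4^{-n\ell}\big)+C^D4^{-n\ell}.$$

Hence $|P\circ\varphi|\le C^D2^{-cm}$ on a fixed nonempty open subset of $X$.

To spread this bound, apply the two-constants theorem [28] in one variable at a time. It gives the following statement. For every cube $I\subset[-1,1]^n$ with nonempty interior there is $\theta>0$ such that, if a holomorphic function is bounded by $H$ on the polydisc of radius 2 and by $\beta H$ on $I$, with $\beta\le1$, then it is bounded by $\beta^\theta H$ on $[-1,1]^n$.

Cover $X$ by the interiors of finitely many coordinate cubes on which $\varphi$ defines a patch. In each of these charts, $P\circ\varphi$ is bounded by $C^D$ on the polydisc of radius 2. Since $X$ is connected, finitely many applications of the statement along chains of overlapping cubes prove (5.5).

Now let $\xi\in\Gamma^*$ and consider the quotient in (3.2). If $P$ satisfies the hypothesis of (5.5), the quotient is at most $C^{2D}2^{-2cm}$. If not, its denominator is at least $\lambda^{-1}16^{-nm}=2^{nm}$ and its numerator is at most $C^{2D}$. After renaming the constants, we have

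$$K(\xi)\le C^D2^{-ck^2D}.$$

For large $k$ this is smaller than $\tau=2^{-21nkD}$. □

**Theorem 5.6.** *Suppose the problem is subanalytic and $S_0$ is bounded. Put $f^*=\inf\{f(y):h(y)<0\}$ and $q=(n+1)(2n+3)$. There are constants $C,\theta>0$, depending on the problem and the starting data, such that for all sufficiently large $k$:*

*(a) $f(x^k)\le f(y)+4^{-k}$ for every $y\in R^n$ with $h(y)\le-4^{-k}$;*

*(b) at most $Ck^q$ calls are made up to the end of stage $k$;*

*(c) $f(x^k)\le f^*+C2^{-\theta k}$;*

*(d) if some optimal point is a limit of points with $h<0$, then $f^*$ is the optimal value, and $x^k$ is within distance $C2^{-\theta k}$ of the set of optimal points.*

*Proof:* Take $k$ so large that (5.1) and the conclusion of Lemma 5.5 hold. Consider the first execution of Step 1 in stage $k$, and put

$$W'=\{(z,a,b)\in W:\ f(z)<a,\ h(z)<b\}.$$

This set is open in $W$. It is also closed. Indeed, a limit of points of $W'$ lies in $W$ and satisfies $z\in\overline\Omega$, $f(z)\le a$ and $h(z)\le b$. Equality in either inequality would give a point of $\Gamma^*$ at which $K\ge\tau$. Hence $W'$ is a union of components of $W$.

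Suppose a descent point existed. Parts (a) and (b) of Lemma 5.3 would give a point $w\in Q\cap W'$. Its whole component would lie in $W'\subset E$, contradicting part (c) of that lemma. So there is no descent point anywhere in $R^n$. It follows that the first Direction Search reports certified, and that (a) holds.

Such a stage executes Steps 0, 1 and 2 once each, and makes $O(D^{n+2})=O(k^{q-1})$ calls. Summation gives (b).

If $\Omega$ is empty, then $f(x^k)\le f(x_0)\le f^*$. Otherwise let $x^*$ minimize $f$ on $\overline\Omega$, so that $f(x^*)=f^*$. Curve selection [12] gives a subanalytic $C^1$ curve $\psi$ on $[0,1]$ with $\psi(0)=x^*$ and $\psi((0,1])\subset\Omega$.

We use Łojasiewicz's inequality [4, Theorem 6.4]: if $F_1,F_2$ are continuous subanalytic functions on a compact subanalytic set, and $F_2$ vanishes wherever $F_1$ does, then $|F_1|\ge c|F_2|^r$ for some $c,r>0$. It gives $h(\psi(t))\le-ct^r$. Also $f(\psi(t))\le f^*+Ct$. Applying (a) to $y=\psi(t)$ with $ct^r=4^{-k}$ proves (c).

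Under the hypothesis of (d), continuity shows that $f^*$ is the optimal value. Apply Łojasiewicz's inequality on $S_0$ to $f-f^*$ and the distance to the optimal set. Then use (c), adjusting $C$ and $\theta$. □

*Remarks:* Parts (b) and (c), with the monotonicity of the objective values, give the rate $C\exp(-cN^{1/q})$ stated in the introduction. In [24, Corollary 5.3], optimality of accumulation points is derived from semiconvexity. No assumption of that kind is made here.

Unlike the threshold in Theorem 5.4, the threshold on $k$ in Theorem 5.6 cannot be bounded in terms of $n,L,B,R,\chi$. The functions $\min\{0,\|z-z_0\|_\infty-r\}$ on the unit cube have these constants uniformly bounded. Yet a deterministic method needs on the order of $r^{-n}$ calls, for the worst $z_0$, to find a negative value.

Our last result removes analyticity. It replaces the polynomial model by the halving rule of [2,20]. This rule enumerates a very large family of sets, so only the number of calls is bounded.

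**Theorem 5.7.** *For each $\gamma>0$ there is a deterministic variant of the algorithm, depending only on $n$ and $\gamma$, with the following property. On every tame problem with $S_0$ bounded, stage $k$ ends with a $2^{-k}$-stationary point after $O(2^{\gamma k})$ calls. The implied constant depends on the problem and on $\gamma$.*

*Proof:* Fix an integer $r\ge10n/\gamma$ and put $J=\lceil2^{\gamma k/2}\rceil$. Consider polynomial maps $[0,1]^n\to R^{n+1}$ of degree less than $r$ with coefficients in $\delta^5\mathbb Z\cap[-2^k,2^k]$. Let $\mathcal Z$ consist of all unions of the images of $J$ such maps. For $Z\in\mathcal Z$, put

$$F_Z(z)=\min\{a+2^k|z-z'|:(z',a)\in Z\}.$$

For $Z,Z'\in\mathcal Z$ and an integer $1\le j\le k$, call the set

$$\{(z,a):\ z\in[-j,j]^n,\ F_Z(z)+\delta^2/16\le a,\ F_{Z'}(z)\le-\delta^2/8\}$$

a *candidate*. There are $2^{O(Jk)}$ candidates. The stage begins with all of them and repeats the following round.

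(i) If some point $(z,a)$ with $a\le f(x)-\delta^2/8$ lies in at least half of the surviving candidates, choose one with least $a$. If $h(z)\le0$ and $f(z)\le a$, replace $x$ by $z$. Otherwise discard the candidates that contain $(z,a)$.

(ii) If there is no such point, or no candidate survives, run the Direction Search, and end the stage if it reports certified. If it returns $y$, keep only the candidates that contain $(y,f(x)-\delta^2/8)$, and then replace $x$ by $y$.

A move in (i) is followed by a round of type (ii), because $a$ was least. Thus, until the stage ends, every two rounds at least halve the number of survivors. Since $f$ is bounded below on $S_0$, every stage is finite.

We show that for large $k$ one candidate is never discarded. Fix $j$ with $S_0\subset I=[-j,j]^n$, and let $F\in\{f,h\}$. By the Yomdin–Gromov parametrization theorem in its o-minimal form [27], the graph of $F$ over $I$ is a finite union of images of $C^r$ maps on $(0,1)^n$ with bounded derivatives up to order $r$.

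Subdivide their domains into at most $J$ cubes in all, each of side $O(J^{-1/n})$. On each cube take the Taylor polynomial of degree less than $r$, rescale the cube to $[0,1]^n$, and round the coefficients. Repeating maps if necessary, we obtain $Z\in\mathcal Z$ whose Hausdorff distance from the graph is $O(J^{-r/n}+\delta^5)$. For large $k$ this is at most $\delta^4$. Once $2^k$ is also a Lipschitz constant for $F$ on $I$, we get

$$|F_Z-F|\le(1+2^k)\delta^4\le\delta^2/16\quad\text{on }I .$$

Form the candidate from $j$ and these approximations of $f$ and $h$. Each of its points $(z,a)$ satisfies $h(z)\le0$ and $f(z)\le a$. By (3.1), it contains $(y,f(x)-\delta^2/8)$ for every descent point $y$. So neither (i) nor (ii) discards it.

For large $k$ the stage therefore has $O(Jk)$ rounds. By Proposition 2 and Lemma 4.2, each round makes $O(k^2)$ calls. The total is $O(Jk^3)=O(2^{\gamma k})$. □
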